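# Levenberg–Marquardt method in Banach spaces beyond the tangential cone condition, with an application to outliers

Claude

*Autonomous unpublished manuscript*

**Abstract** Jin and Yang analysed a Levenberg–Marquardt method with uniformly convex penalty under the tangential cone condition. To suppress outliers, they applied it to the recovery of a potential from $L^r$ data with $r<2$, leaving open whether the condition holds there. On an interval or a square, and for a positive state, we show that it fails for every $1\le r<2$, and that the unchanged method nevertheless converges locally, also with $L^1$ or total variation terms in the penalty. This follows from a general local convergence theorem based on a strictly weaker cone condition and a uniform null space condition. No source condition is used, and neither the penalty nor the data space has to be smooth. For the same problem, with $L^1$ fitting and a modified parameter choice, convergence persists when a fixed fraction $p<1/2$ of the data is replaced by arbitrary values, provided that the corrupted set becomes finely dispersed. The bound $1/2$ is optimal.

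**Mathematics Subject Classification** 65J15 · 65J20 · 35R30

## 1 Introduction

Many identification problems lead to an ill-posed equation

$$F(x)=y, \tag{1.1}$$

where $F$ is a nonlinear operator between Banach spaces $\mathcal X$ and $\mathcal Y$ and only perturbed data $y^\delta$ are known. Newton type methods are attractive for such problems because they replace (1.1) by a sequence of convex problems.

Jin and Yang [9] extended the regularizing Levenberg–Marquardt scheme of Hanke [5] to this setting. Given a uniformly convex penalty $\Theta$ and linearizations $L(x)$ of $F$, their method computes

$$x_{n+1}=\arg\min_x\Big\{\tfrac1\nu\|y^\delta-F(x_n)-L(x_n)(x-x_n)\|^\nu+\alpha_nD_{\xi_n}\Theta(x,x_n)\Big\}. \tag{1.2}$$

Here $\nu>1$, $D_{\xi_n}\Theta$ is a Bregman distance, and $\alpha_n$ is chosen so that the linearized residual lies between two prescribed fractions of the current one. Like the analyses in [5, 6, 14], theirs rests on the tangential cone condition

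$$\|F(z)-F(x)-L(x)(z-x)\|\le\eta\|F(z)-F(x)\|,\qquad \eta<1. \tag{1.3}$$

They ask whether (1.3) can be replaced by something weaker.

The question is pressing for their own example. A main reason for using a Banach space $\mathcal Y$ is robustness against outliers. This is illustrated in [9] by recovering $c\in L^2$ in $-\Delta u+cu=f$ from data with 10% outliers, using $\mathcal Y=L^{1.1}$. Two things separate this experiment from the theory. First, (1.3) is known for $\mathcal Y=L^r$ only when $r\ge2$ [6, 11], and the case $r<2$ is left open in [9]. Second, the theory requires $\|y^\delta-y\|\to0$, which excludes a fixed fraction of gross errors.

The purpose of this paper is to close both gaps. We replace (1.3) by two requirements. The Taylor remainder may exceed the bound (1.3) by a power of $\|z-x\|$. After subtraction of a term $L(x)v$ it must satisfy that bound, where $v$ is bounded by a matching power of $\|F(z)-F(x)\|$. Under this condition, a uniform null space condition and explicit smallness assumptions, Theorem 4.3 shows that the method is a regularization method for an arbitrary Banach space $\mathcal Y$. It has the following consequences, in which convergence is always local.

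- For the potential problem on the unit interval or square with a positive state, (1.3) is false for every $1\le r<2$, on every ball around the solution and for every choice of $L$. Yet the method of [9] converges without modification for quadratic penalties with optional $L^1$ or total variation terms. On the cube we obtain convergence for $6/(3+\sqrt2)\le r<2$ (Theorems 5.1 and 5.2).
- For $r=1$ in dimension one or two, a variant with the same steps (1.2) tolerates any fraction $p<1/2$ of arbitrarily large outliers, provided that they become finely dispersed (Theorem 5.3).
- Hanke's original scheme in Hilbert spaces converges for a one-dimensional diffusion coefficient in $H^s$, $2/3\le s<1$, with $L^2$ data and positive flux. Here too (1.3) is false (Theorem 5.4).

We prove no convergence rates, and our bound on the number of steps is a power of $1/\delta$, whereas (1.3) gives a logarithm.

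Without (1.3), the usual arguments no longer show that either the Bregman error or the residual decreases. We show that each pays for the possible increase of the other, so that the error plus a fractional power of the residual does decrease. A second difficulty is that the stability argument of [9] needs a continuous duality mapping and convergent data, and both are missing for $L^1$ fitting with outliers. We therefore never compare with the iteration for exact data, and pass to the limit in scalar quantities only.

Several earlier ideas enter. For gradient descent in Hilbert spaces, Kindermann [12] introduced conditions weaker than (1.3), under which an increase of the error is also paid for by the residual. His argument uses a Lipschitz gradient and a monotone residual, and his stopping rule is a priori. The term $L(x)v$ is an approximate form of range invariance. Exact range invariance was used with source conditions in [3], and by Kaltenbacher [10] for variational methods and Newton methods whose penalty stays centred at the initial guess. Ishida and Nagayasu [8] treat the Levenberg–Marquardt method under Hölder stability and a Lipschitz derivative. These assumptions imply (1.3) locally and so do not cover our examples.

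Our noise model adapts the data error inequality of Hohage and Werner [7, Assumption 2]. Their rates, and those of [13], concern global Tikhonov minimizers and corrupted sets of vanishing measure. That $\ell^1$ fitting can correct a fixed fraction of errors is well known for finite-dimensional linear systems [2]. Our modified choice of $\alpha_n$ is inspired by level methods [15] and by the range-relaxed rule of [14].

Section 2 collects tools from convex analysis. In Sect. 3 we formulate the method and show that it is well-defined. Section 4 contains the convergence theorem and a criterion for checking its hypotheses. The applications are in Sect. 5.

## 2 Preliminaries

Throughout, $\mathcal X$ is a reflexive real Banach space and $\mathcal Y$ is a real Banach space. We fix $\nu>1$ and write $J_\nu$ for the subdifferential of $\|\cdot\|^\nu/\nu$ on $\mathcal Y$. It may be set-valued. Every positive multiple $\lambda$ of an element of $J_\nu(s)$ satisfies $\langle\lambda,s\rangle=\|\lambda\|\|s\|$.

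The function $\Theta:\mathcal X\to(-\infty,\infty]$ is proper, lower semi-continuous and uniformly convex, with effective domain $\mathcal D(\Theta)$. Thus there is a strictly increasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ such that

$$D_\xi\Theta(z,x):=\Theta(z)-\Theta(x)-\langle\xi,z-x\rangle\ge\varphi(\|z-x\|) \tag{2.1}$$

whenever $\xi\in\partial\Theta(x)$. For $\xi\in\partial\Theta(x)$, $\bar\xi\in\partial\Theta(\bar x)$ and $z\in\mathcal D(\Theta)$ we have

$$D_{\bar\xi}\Theta(z,\bar x)-D_\xi\Theta(z,x)=-D_\xi\Theta(\bar x,x)+\langle\bar\xi-\xi,\bar x-z\rangle. \tag{2.2}$$

We refer to [16] for subdifferential calculus and the Lagrange multiplier rule.

**Lemma 2.1** *Let $\xi\in\partial\Theta(x)$, $T\in\mathcal L(\mathcal X,\mathcal Y)$ and $w\in\mathcal Y$. For each $\alpha>0$ the functional $\frac1\nu\|w-T\cdot\|^\nu+\alpha D_\xi\Theta(\cdot,x)$ has a unique minimizer $x(\alpha)$, and there is $\lambda\in\alpha^{-1}J_\nu(w-Tx(\alpha))$ with $\xi+T^*\lambda\in\partial\Theta(x(\alpha))$. If*

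$$\|w-Tz\|<l<\|w-Tx\|$$

*for some $z\in\mathcal D(\Theta)$, then $\|w-Tx(\alpha)\|=l$ for some $\alpha>0$.*

*Proof* The function $D_\xi\Theta(\cdot,x)$ is lower semi-continuous and strictly convex. By convexity and (2.1), it is at least $\varphi(1)\|\cdot-x\|$ outside the unit ball around $x$. This gives existence and uniqueness. Since the fidelity term is continuous, the sum and chain rules give $\lambda$.

Let $\bar x$ minimize $D_\xi\Theta(\cdot,x)$ subject to $\|w-T\cdot\|\le l$. As $z$ is a Slater point, there is a multiplier $m\ge0$ such that $\bar x$ minimizes $D_\xi\Theta(\cdot,x)+\frac m\nu\|w-T\cdot\|^\nu$, and the constraint is active if $m>0$. If $m=0$ then $\bar x=x$, which is infeasible. Hence $\alpha=1/m$ has the required property. □

The next lemma takes the place of smoothness of $\Theta$.

**Lemma 2.2** *Let $\mathcal V\subset\mathcal X$ be a normed space and let $x^\dagger\in\mathcal D(\Theta)$ satisfy*

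$$\Gamma:=\sup_{\|v\|_{\mathcal V}\le1}\Theta(x^\dagger+v)-\Theta(x^\dagger)<\infty. \tag{2.3}$$

*Then $|\langle\xi,v\rangle|\le(\Gamma+D_\xi\Theta(x^\dagger,x))\|v\|_{\mathcal V}$ for all $\xi\in\partial\Theta(x)$ and $v\in\mathcal V$.*

*Proof* If $\|v\|_{\mathcal V}\le1$, then

$$\langle\xi,\pm v\rangle\le\Theta(x^\dagger\pm v)-\Theta(x)-\langle\xi,x^\dagger-x\rangle\le\Gamma+D_\xi\Theta(x^\dagger,x).\qquad\square$$

## 3 The method

Let $x^\dagger\in\mathcal D(\Theta)$ solve (1.1), and let $F$ be defined on $B=\{x:\|x-x^\dagger\|\le\rho\}$, where $\rho>0$. We fix an initial guess $x_0$ with $\xi_0\in\partial\Theta(x_0)$ and operators $L(x)\in\mathcal L(\mathcal X,\mathcal Y)$, $x\in B$. We write

$$R(x,z):=F(z)-F(x)-L(x)(z-x).$$

**Assumption 1**

(a) $x^\dagger$ minimizes $D_{\xi_0}\Theta(\cdot,x_0)$ among the solutions of (1.1) in $B$. If $z_j\in B$, $z_j\rightharpoonup z$ and $F(z_j)\to y$, then $F(z)=y$.

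(b) $\mathcal V\subset\mathcal X$ is a normed space with $\|v\|\le\|v\|_{\mathcal V}$, and (2.3) holds.

(c) There are $\eta,K\ge0$, $\kappa>0$ and $0<\theta\le1$ such that for all $x,z\in B$

$$\|R(x,z)\|\le\eta\|F(z)-F(x)\|+\big(K\varphi(\|z-x\|)\big)^{1/\theta}, \tag{3.1}$$

and there exists $v=v(x,z)\in\mathcal V$ with

$$\|R(x,z)-L(x)v\|\le\eta\|F(z)-F(x)\|,\qquad\|v\|_{\mathcal V}\le\kappa\|F(z)-F(x)\|^\theta. \tag{3.2}$$

(d) If $x_j,z_j\in B$ and $F(z_j)\to y$, then $L(x_j)(z_j-x^\dagger)\to0$.

Part (c) is the new cone condition. If (1.3) holds, then (b) and (c) hold with $\mathcal V=\{0\}$, $K=0$ and arbitrarily small $\kappa$. The examples in Sect. 5 show that (c) is strictly weaker than (1.3). Part (d) is a uniform version of the condition $\mathcal N(L(x^\dagger))\subset\mathcal N(L(x))$ in [9, Theorem 4.7]. The uniformity is what we pay for admitting nonsmooth $\mathcal Y$ and data that do not converge.

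To describe the data, fix $0<\sigma\le1$ and $\bar\rho\ge\rho+1$, and put

$$\mathcal G:=\{F(x)+L(x)h:\ x\in B,\ \|h\|\le\bar\rho\}.$$

For $\delta>0$ we call $y^\delta\in\mathcal Y$ *$\delta$-admissible with baseline $b\ge0$* if

$$\|y-y^\delta\|\le b+\delta\quad\text{and}\quad\|g-y^\delta\|\ge b+\sigma\|g-y\|-\delta\quad\text{for all }g\in\mathcal G. \tag{3.3}$$

The classical bound $\|y^\delta-y\|\le\delta$ gives (3.3) with $b=0$ and $\sigma=1$. In general, $b$ is a part of the misfit that the model cannot remove. It may depend on $y^\delta$ and need not stay bounded as $\delta\to0$.

The algorithm has two variants. The variant $\chi=0$ is for known $b$, and the variant $\chi=1$ estimates $b$ by one further convex problem per step. We suppress the dependence of the iterates on the data and write

$$F_n(x):=F(x_n)+L(x_n)(x-x_n).$$

**Algorithm 1** Choose $\chi\in\{0,1\}$, $0<\mu_0\le\mu_1<1$ and $\tau>1$. For $n=0,1,\dots$ proceed as follows.

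1. Set $\ell_n=b$ if $\chi=0$, and $\ell_n=\inf\{\|y^\delta-F_n(x)\|:\|x-x_n\|\le\bar\rho\}$ if $\chi=1$.
2. If $\|y^\delta-F(x_n)\|-\ell_n\le\tau\delta$, set $n_\delta=n$ and stop.
3. Choose any $\alpha_n>0$ for which the minimizer $x_{n+1}$ in (1.2) and $s_n:=y^\delta-F_n(x_{n+1})$ satisfy
$$\mu_0\le\frac{\|s_n\|-\ell_n}{\|y^\delta-F(x_n)\|-\ell_n}\le\mu_1.$$
4. Choose any $\lambda_n\in\alpha_n^{-1}J_\nu(s_n)$ such that $\xi_{n+1}:=\xi_n+L(x_n)^*\lambda_n\in\partial\Theta(x_{n+1})$.

For $\chi=0$, $b=0$ and uniformly smooth $\mathcal Y$, this is exactly Algorithm 1 of [9].

To state the conditions on the parameters, let

$$\tau'=\tau-\chi,\qquad C_1=\frac{1+1/\tau'}{\sigma},\qquad\eta_0=\frac\eta\sigma,\qquad\eta_1=\eta C_1,$$

$$\zeta=\eta_1+\frac1{\tau'},\qquad\bar\mu=1-(1-\mu_1)(1-\chi\zeta).$$

We require

$$c_1:=\mu_0-(1+\chi)\zeta>0\qquad\text{and}\qquad\bar\mu+2\eta_1<1. \tag{3.4}$$

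Then $\chi\zeta<1/2$, $\eta_0<1/2$ and $q:=(\bar\mu+2\eta_1-\eta_0)/(1-\eta_0)\in(0,1)$. With

$$\Lambda=4\Gamma+4\varphi(\rho),\qquad c_2=\Lambda\kappa C_1^\theta,\qquad M=\frac{2c_2}{1-q^\theta},$$

we further require $x_0\in B$ and

$$2KM\le1,\qquad D_{\xi_0}\Theta(x^\dagger,x_0)+M\|F(x_0)-y\|^\theta<\varphi(\rho). \tag{3.5}$$

For $\chi=0$, $\sigma=1$ and large $\tau$, (3.4) follows from the condition $\eta<\mu_0\le\mu_1<1-2\eta$ of [9]. Under (1.3), condition (3.5) reduces to $D_{\xi_0}\Theta(x^\dagger,x_0)<\varphi(\rho)$.

We will use the quantities

$$D_n=D_{\xi_n}\Theta(x^\dagger,x_n),\qquad t_n=\|F(x_n)-y\|,$$

$$e_n=\max\{\|y^\delta-F(x_n)\|-b,\,0\},\qquad H_n=D_n+Me_n^\theta.$$

For $x_n\in B$, (3.3) gives

$$t_n\le(e_n+\delta)/\sigma\qquad\text{and}\qquad\ell_n\ge b-\chi\delta. \tag{3.6}$$

In the rest of this section, Assumption 1, (3.4) and (3.5) hold and $y^\delta$ is $\delta$-admissible. We first construct a point near $x^\dagger$ that almost solves the linearized equation.

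**Lemma 3.1** *Suppose that $x_n\in B$, $H_n\le\varphi(\rho)$ and $e_n>\tau'\delta$. Let $v_n=v(x_n,x^\dagger)$ and $z_n=x^\dagger+v_n$. Then $z_n\in\mathcal D(\Theta)$ and*

$$t_n\le C_1e_n,\qquad\|v_n\|_{\mathcal V}\le\frac{c_2e_n^\theta}{\Lambda}\le\frac18, \tag{3.7}$$

$$\|y^\delta-F_n(z_n)\|\le b+\zeta e_n,\qquad|\ell_n-b|\le\chi\zeta e_n. \tag{3.8}$$

*Proof* The bound on $t_n$ follows from (3.6). The bounds on $v_n$ follow from (3.2) and $2c_2e_n^\theta\le Me_n^\theta\le\varphi(\rho)\le\Lambda/4$. In particular, $z_n\in\mathcal D(\Theta)$ and $\|z_n-x_n\|\le\bar\rho$.

Since $y-F_n(z_n)=R(x_n,x^\dagger)-L(x_n)v_n$, we have

$$\|y^\delta-F_n(z_n)\|\le b+\delta+\eta t_n\le b+\zeta e_n.$$

This also bounds $\ell_n$ from above when $\chi=1$. The lower bound follows from (3.6) and $\delta\le\zeta e_n$. □

**Proposition 3.2** *Let $\delta$ be so small that $D_0+M(t_0+\delta)^\theta\le\varphi(\rho)$. Then Algorithm 1 is well-defined and its iterates stay in $B$. For $n<n_\delta$ we have $e_n>\tau'\delta$ and*

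$$H_{n+1}+c_1\|\lambda_n\|e_n+c_2e_n^\theta\le H_n\le\varphi(\rho). \tag{3.9}$$

*Moreover,*

$$n_\delta\le\frac{\varphi(\rho)}{c_2(\tau'\delta)^\theta},\qquad e_{n_\delta}\le2\tau\delta,\qquad t_{n_\delta}\le\frac{(2\tau+1)\delta}{\sigma}. \tag{3.10}$$

*Proof* Since $e_0\le t_0+\delta$, we have $H_0\le\varphi(\rho)$. Suppose that $x_n\in B$, that $H_n\le\varphi(\rho)$, and that the algorithm does not stop at $n$. Then $e_n>\tau'\delta$ by (3.6), so Lemma 3.1 applies.

We first show that the step exists. The requirement in step 3 is that $\|s_n\|$ equal

$$l(\mu):=b+\mu e_n+(1-\mu)(\ell_n-b)$$

for some $\mu\in[\mu_0,\mu_1]$. By (3.8), every such level satisfies

$$\|y^\delta-F_n(z_n)\|+c_1e_n\le l(\mu)\le b+\bar\mu e_n<\|y^\delta-F_n(x_n)\|. \tag{3.11}$$

Lemma 2.1 therefore provides $\alpha_n$ and $\lambda_n$. Fix any permitted choice and put $\varphi_n=\varphi(\|x_{n+1}-x_n\|)$.

Next we estimate the error. By (3.11),

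$$\langle\xi_{n+1}-\xi_n,x_{n+1}-z_n\rangle=\langle\lambda_n,y^\delta-F_n(z_n)\rangle-\|\lambda_n\|\|s_n\|\le-c_1\|\lambda_n\|e_n.$$

Using (2.1), (2.2) and Lemma 2.2, we obtain

$$D_{n+1}+\varphi_n+c_1\|\lambda_n\|e_n\le D_n+(2\Gamma+D_n+D_{n+1})\|v_n\|_{\mathcal V}.$$

As $\|v_n\|_{\mathcal V}\le1/2$, this gives $D_{n+1}\le3D_n+2\Gamma$, so the bracket is at most $\Lambda$. Hence, by (3.7),

$$D_{n+1}+\varphi_n+c_1\|\lambda_n\|e_n\le D_n+c_2e_n^\theta. \tag{3.12}$$

The right hand side is at most $H_n\le\varphi(\rho)$, and so $x_{n+1}\in B$.

We can now apply (3.1) to the pair $(x_n,x_{n+1})$. Together with (3.11) it yields

$$e_{n+1}\le\bar\mu e_n+\eta(t_n+t_{n+1})+(K\varphi_n)^{1/\theta}.$$

Here $\eta t_n\le\eta_1e_n$, and (3.6) gives $\eta t_{n+1}\le\eta_0e_{n+1}+(\eta_1-\eta_0)e_n$. Consequently

$$e_{n+1}\le qe_n+2(K\varphi_n)^{1/\theta}.$$

Since $t\mapsto t^\theta$ is subadditive and $2KM\le1$, it follows that

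$$Me_{n+1}^\theta\le Mq^\theta e_n^\theta+\varphi_n=Me_n^\theta-2c_2e_n^\theta+\varphi_n. \tag{3.13}$$

Adding (3.12) and (3.13) proves (3.9) and completes the induction.

Summation of (3.9) gives the bound on $n_\delta$. If $e_{n_\delta}>\tau'\delta$, then (3.8) and the stopping rule give $(1-\chi\zeta)e_{n_\delta}\le\tau\delta$. Thus $e_{n_\delta}\le2\tau\delta$ in all cases, and (3.6) gives the last assertion. □

## 4 Convergence analysis

Proposition 3.2 shows that the method stops with $F(x_{n_\delta})$ close to $y$. We now turn this into strong convergence of $x_{n_\delta}$. In Sects. 4.1 and 4.2 the hypotheses of that proposition remain in force.

### 4.1 Two auxiliary estimates

We need to control $\langle\xi_n,x_n-x^\dagger\rangle$. The first lemma deals with the late increments of $\xi_n$, and the second with the early ones.

**Lemma 4.1** *For each $A>0$ there is a constant $C_A$, independent of $\delta$, of the data and of the choices in Algorithm 1, with the following property. If $m\le n\le n_\delta$ and $t_n\le Ae_k$ for $m\le k<n$, then*

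$$|\langle\xi_n-\xi_m,x_n-x^\dagger\rangle|\le C_A(H_m-H_n).$$

*Proof* Let $m\le k<n$ and $\tilde v=v(x_k,x_n)-v(x_k,x^\dagger)$. Then

$$L(x_k)(x_n-x^\dagger+\tilde v)=F_k\big(x_n+v(x_k,x_n)\big)-F_k\big(x^\dagger+v(x_k,x^\dagger)\big).$$

By (3.2), the two terms on the right differ from $F(x_n)$ and $y$ by at most $\eta(t_k+t_n)$ and $\eta t_k$, respectively. Since $t_k\le C_1e_k$ and $t_n\le Ae_k$, we get

$$\|L(x_k)(x_n-x^\dagger+\tilde v)\|\le Ce_k,\qquad\|\tilde v\|_{\mathcal V}\le Ce_k^\theta.$$

Lemma 2.2 and (3.9) now give

$$|\langle\xi_{k+1}-\xi_k,x_n-x^\dagger\rangle|\le C\|\lambda_k\|e_k+C\Lambda e_k^\theta\le C_A(H_k-H_{k+1}).$$

Summing over $k$ proves the claim. □

**Lemma 4.2** *There is a nondecreasing $\omega:[0,\infty)\to[0,\infty]$ with $\lim_{t\to0}\omega(t)=0$ such that, for $m\le n\le n_\delta$,*

$$|\langle\xi_m-\xi_0,x_n-x^\dagger\rangle|\le\omega(t_n)\sum_{k<m}\|\lambda_k\|, \tag{4.1}$$

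$$D_n\le\omega(t_n)\Big(1+\sum_{k<m}\|\lambda_k\|\Big)+|\langle\xi_n-\xi_m,x_n-x^\dagger\rangle|. \tag{4.2}$$

*Proof* Let $\omega(t)$ be the supremum of

$$\max\big\{D_0-D_{\xi_0}\Theta(z,x_0),\ \|L(x)(z-x^\dagger)\|\big\}$$

over all $x,z\in B$ with $\|F(z)-y\|\le t$. If $z_j\in B$ and $F(z_j)\to y$, then every subsequence has a further subsequence converging weakly to a solution in $B$. By weak lower semi-continuity and Assumption 1(a),

$$\liminf_jD_{\xi_0}\Theta(z_j,x_0)\ge D_0.$$

Together with Assumption 1(d), this shows that $\omega(t)\to0$.

Inequality (4.1) follows from $\xi_m-\xi_0=\sum_{k<m}L(x_k)^*\lambda_k$. Then (4.2) follows from the identity

$$D_n=D_0-D_{\xi_0}\Theta(x_n,x_0)+\langle\xi_n-\xi_0,x_n-x^\dagger\rangle.\qquad\square$$

### 4.2 Regularization property

We can now prove the main result. The use of indices of minimal residual in its proof goes back to [6].

**Theorem 4.3** *Let $\mathcal X$ be reflexive, let $\mathcal Y$ be any Banach space, and let $\Theta$ be proper, lower semi-continuous and uniformly convex. Let Assumption 1, (3.4) and (3.5) hold. Then, for small $\delta$ and $\delta$-admissible data, Algorithm 1 is well-defined and stops after $n_\delta=O(\delta^{-\theta})$ steps. As $\delta\to0$,*

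$$\|x_{n_\delta}-x^\dagger\|\to0,\qquad\Theta(x_{n_\delta})\to\Theta(x^\dagger),\qquad D_{\xi_{n_\delta}}\Theta(x^\dagger,x_{n_\delta})\to0, \tag{4.3}$$

*uniformly over all $\delta$-admissible data, their baselines, and all permitted choices of $\alpha_n$ and $\lambda_n$.*

*Proof* In view of Proposition 3.2, only (4.3) remains. Take any sequence $\delta_j\to0$, with any admissible data and any corresponding runs. We mark these by a superscript $j$ and denote their stopping indices by $N_j$. It suffices to prove (4.3) along a subsequence.

Extend each run by keeping $(x_n^j,\xi_n^j)$ constant and setting $\lambda_n^j=0$ for $n\ge N_j$. Then (4.1) and (4.2) hold for all $m\le n$. By (3.9) and a diagonal argument, we may assume that

$$H_n^j\to\bar H_n,\qquad e_n^j\to\bar e_n\qquad\text{as }j\to\infty$$

for every $n$. The sequence $\bar H_n$ decreases to some $\bar H\ge0$. By (3.6) and (3.9),

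$$\limsup_jt_n^j\le\frac{\bar e_n}\sigma,\qquad\text{and}\qquad\limsup_j\|\lambda_n^j\|\le\frac{\varphi(\rho)}{c_1\bar e_n}\ \text{ if }\bar e_n>0. \tag{4.4}$$

We claim that for every $\varepsilon>0$ there is an $m$ such that

$$\bar H_m\le\varepsilon\qquad\text{and}\qquad\bar e_k>0\ \text{ for all }k<m. \tag{4.5}$$

Suppose first that some $\bar e_m$ vanishes, and take the smallest such $m$. Then (4.2) with $n=m$ and (4.4) give $D_m^j\to0$. Hence $\bar H_m=0$.

Suppose next that $\bar e_n>0$ for all $n$. Then $N_j\to\infty$ by (3.10), and (3.9) gives $\sum_n\bar e_n^\theta<\infty$. So $\bar e_n\to0$, and infinitely many $n$ satisfy $\bar e_n=\min_{k\le n}\bar e_k$. For such $n$ and large $j$, we have $t_n^j\le(2/\sigma)e_k^j$ for all $k<n$. Lemma 4.1, (4.2) and (4.4) then yield, for $m\le n$,

$$\bar H_n\le M\bar e_n^\theta+\omega\Big(\frac{2\bar e_n}\sigma\Big)\Big(1+\sum_{k<m}\frac{\varphi(\rho)}{c_1\bar e_k}\Big)+C_{2/\sigma}(\bar H_m-\bar H_n).$$

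Letting $n\to\infty$ along these indices gives $\bar H\le C_{2/\sigma}(\bar H_m-\bar H)$. Letting $m\to\infty$ gives $\bar H=0$, which proves (4.5).

Fix $m$ as in (4.5). Since $D^j_{N_j}\le H^j_m$, we have $\limsup_jD^j_{N_j}\le\varepsilon$. As $\varepsilon$ is arbitrary, the third limit in (4.3) follows, and (2.1) gives the first.

For the second limit, we drop the index $j$ and write

$$\Theta(x_N)-\Theta(x^\dagger)=-D_N+\langle\xi_0,x_N-x^\dagger\rangle+\langle\xi_m-\xi_0,x_N-x^\dagger\rangle+\langle\xi_N-\xi_m,x_N-x^\dagger\rangle.$$

The first two terms tend to zero. So does the third, by (4.1), (4.4) and (3.10). The last term vanishes if $N\le m$. Otherwise, Lemma 4.1 applies with $A=(2\tau+1)/(\sigma\tau')$ and bounds its absolute value by $C_AH_m$. Thus

$$\limsup_j|\Theta(x_N)-\Theta(x^\dagger)|\le C_A\varepsilon$$

for every $\varepsilon>0$. □

### 4.3 A verifiable criterion

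In applications, interpolation often gives a Hölder form of the cone condition,

$$\|R(x,z)\|\le E:=C\|z-x\|^{2-\beta}\|F(z)-F(x)\|^\beta,\qquad0<\beta<1. \tag{4.6}$$

Smoothing the remainder often gives, for some $\gamma\ge0$ and every $0<t<E$, an element $v\in\mathcal V$ with

$$\|R(x,z)-L(x)v\|\le t,\qquad\|v\|_{\mathcal V}\le C'E(E/t)^\gamma. \tag{4.7}$$

The next result shows that, for any $\gamma$, these two properties suffice when $\beta$ is close enough to one.

**Corollary 4.4** *Let (2.1) hold with $\varphi(t)=c_\Theta t^2$. On a ball of radius $\rho_0\le\bar\rho-1$ around $x^\dagger$, let $F$ be bounded and continuous and let $x^\dagger$ be the only solution. Suppose that Assumption 1(a), (b), (d), (4.6) and (4.7) hold on this ball, with*

$$\beta-\gamma(1-\beta)\ \ge\ \theta:=\frac{2(1-\beta)}{2-\beta}. \tag{4.8}$$

*Let $0<\sigma\le1$, $0<\mu_0\le\mu_1<1$ and $\tau>\chi+(1+\chi)/\mu_0$. Then there is $\varepsilon_0>0$ such that the conclusions of Theorem 4.3 hold whenever $D_{\xi_0}\Theta(x^\dagger,x_0)\le\varepsilon_0$.*

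*Proof* The inequalities (3.4) hold for $\eta=0$, hence for some $\eta>0$, which we fix. By Young's inequality,

$$E\le\eta\|F(z)-F(x)\|+C_\eta\|z-x\|^{2/\theta}.$$

This is (3.1), with $K$ independent of the radius $\rho\le\rho_0$.

If $E\le\eta\|F(z)-F(x)\|$, then (3.2) holds with $v=0$. Otherwise we use (4.7) with $t=\eta\|F(z)-F(x)\|>0$ and obtain

$$\|v\|_{\mathcal V}\le C_\eta\|z-x\|^{(2-\beta)(1+\gamma)}\|F(z)-F(x)\|^{\beta-\gamma(1-\beta)}.$$

By (4.8) and the boundedness of $F$, (3.2) holds with a constant $\kappa$ that tends to zero with $\rho$. Therefore $M\to0$ as $\rho\to0$, and we fix $\rho$ so that $2KM\le1$. Shrinking the ball preserves admissibility of the data. Finally, by (2.1) and continuity, $x_0\in B$ and the second inequality in (3.5) hold when $\varepsilon_0$ is small. □

## 5 Applications

### 5.1 Identification of a potential from $L^r$ data

Let $\Omega=(0,1)^d$ with $d\le3$, and consider

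$$-\Delta u+cu=f\ \text{ in }\Omega,\qquad u=u_b\ \text{ on }\partial\Omega, \tag{5.1}$$

where $f\in L^2$ and $u_b\in H^2$. We assume that $c^\dagger\in L^2$ is nonnegative and that its state $u^\dagger$ is positive on $\overline\Omega$. By the maximum principle, positivity holds for the positive sources and boundary values used in [9]. We take $\mathcal X=L^2$, $\mathcal Y=L^r$ with $1\le r<2$, and $F(c)=u(c)$. The norm of $L^r$ is written $\|\cdot\|_r$.

We use $H^2$ regularity on convex domains [4] and the compact embedding $H^2\subset C(\overline\Omega)$. On a small ball around $c^\dagger$, the operators

$$A(c)=-\Delta+c:\ H^2\cap H_0^1\to L^2$$

have uniformly bounded inverses. The states $u(c)$ are bounded in $H^2$ and bounded below by a positive constant. Since $A(c)^{-1}$ is symmetric, duality gives

$$\|A(c)^{-1}g\|_2\le C\min\{\|g\|_1,\|g\|_{H^{-1}}\}. \tag{5.2}$$

The derivative of $F$ is $L(c)h=-A(c)^{-1}(hu(c))$. For $h=z-c$ and $w=u(z)-u(c)$ we have $A(c)w=-hu(z)$, and so

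$$R(c,z)=-A(c)^{-1}(hw),\qquad\|w\|_{H^2}\le C\|h\|_2. \tag{5.3}$$

We first answer the question left open in [9].

**Theorem 5.1** *In this setting, let $1\le r<2$. There is no ball around $c^\dagger$ on which (1.3) holds, whatever the linear operators $L(x)$ and the constant $\eta<1$.*

*Proof* Applying (1.3) to the pairs $(x,z)$ and $(x,\frac{x+z}2)$ gives

$$\big\|F\big(\tfrac{x+z}2\big)-F(x)\big\|\le\frac{1+\eta}{2(1-\eta)}\|F(z)-F(x)\|. \tag{5.4}$$

We show that no inequality of this form holds at $x=c^\dagger$.

Let $\psi=A(c^\dagger)^{-1}1$, and choose $o\in\Omega$ with $\psi(o)\ne0$. For $0\ne W\in C_c^\infty(\mathbb R^d)$ and small $\varepsilon$, put

$$w_\varepsilon=\varepsilon^{2-d/2}W\Big(\frac{\cdot-o}\varepsilon\Big),\qquad h_\varepsilon=-\frac{A(c^\dagger)w_\varepsilon}{u^\dagger+w_\varepsilon}.$$

Then $w_\varepsilon\to0$ uniformly and $\|h_\varepsilon\|_2\le C\|\Delta W\|_2+o(1)$. After multiplying $W$ by a small constant, we may thus assume that $c^\dagger+h_\varepsilon$ lies in the given ball. By construction, $F(c^\dagger+h_\varepsilon)-F(c^\dagger)=w_\varepsilon$. Since $r<2$,

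$$\|w_\varepsilon\|_r=\|W\|_r\,\varepsilon^{2+d/r-d/2}=o(\varepsilon^2).$$

Let $\tilde w_\varepsilon=F(c^\dagger+h_\varepsilon/2)-F(c^\dagger)$. Subtracting the equations for $2\tilde w_\varepsilon$ and $w_\varepsilon$ gives

$$A(c^\dagger+h_\varepsilon/2)(2\tilde w_\varepsilon-w_\varepsilon)=\tfrac12h_\varepsilon w_\varepsilon.$$

The functions $\psi_\varepsilon=A(c^\dagger+h_\varepsilon/2)^{-1}1$ are bounded in $H^2$, and $\psi_\varepsilon-\psi=-\frac12A(c^\dagger)^{-1}(h_\varepsilon\psi_\varepsilon)$. Since $\|h_\varepsilon\|_1\to0$, (5.2) and compactness show that $\psi_\varepsilon\to\psi$ uniformly. Moreover, $\|w_\varepsilon A(c^\dagger)w_\varepsilon\|_1=O(\varepsilon^2)$ and $\int c^\dagger w_\varepsilon^2=o(\varepsilon^2)$. Therefore

$$\int_\Omega(2\tilde w_\varepsilon-w_\varepsilon)=\frac12\int_\Omega\psi_\varepsilon h_\varepsilon w_\varepsilon=-\frac{\psi(o)}{2u^\dagger(o)}\|\nabla W\|_2^2\,\varepsilon^2+o(\varepsilon^2).$$

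It follows that $\|\tilde w_\varepsilon\|_r/\|w_\varepsilon\|_r\to\infty$, contradicting (5.4). □

For the positive result, let $\mathcal V=L^2\cap W^{1,1}$ with $\|v\|_{\mathcal V}=\|v\|_2+\|\nabla v\|_1$. We admit every $\Theta$ that satisfies (2.1) with $\varphi(t)=c_\Theta t^2$ and (2.3) at $c^\dagger$. This includes

$$\Theta(c)=a_0\|c\|_2^2+a_1\|c\|_1+a_2\,\mathrm{TV}(c),\qquad a_0>0,\quad a_1,a_2\ge0,$$

and the smoothed versions used in [9], whenever $\Theta(c^\dagger)<\infty$.

**Theorem 5.2** *In this setting, let either $d\le2$ and $1\le r<2$, or $d=3$ and $6/(3+\sqrt2)\le r<2$. Then $F$ and $\Theta$ satisfy the hypotheses of Corollary 4.4.*

*In particular, let $0<\mu_0\le\mu_1<1$ and $\tau>1/\mu_0$, and let $D_{\xi_0}\Theta(c^\dagger,x_0)$ be sufficiently small. Then the method of [9], that is, Algorithm 1 with $\chi=0$ and $b=0$, satisfies (4.3) for data with $\|y^\delta-y\|_r\le\delta$. For $d\le2$ it stops after $O(\delta^{-(1-r/2)})$ steps.*

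*Proof* Suppose that $z_j$ lies in the ball and $F(z_j)\to y$. Then $w_j=u(z_j)-u^\dagger$ tends to zero weakly in $H^2$ and uniformly. Hence

$$z_j-c^\dagger=-A(c^\dagger)w_j/u(z_j)\rightharpoonup0\quad\text{in }L^2.$$

This proves uniqueness and Assumption 1(a). For any $x_j$ in the ball, the states $u(x_j)$ lie in a compact subset of $C(\overline\Omega)$. So $u(x_j)(z_j-c^\dagger)$ tends to zero weakly in $L^2$ and strongly in $H^{-1}$. Now (5.2) gives Assumption 1(d).

Put

$$d_*=\max\{d,2\},\qquad k=d_*\Big(\frac1r-\frac12\Big),\qquad\beta=\frac2{2+k},\qquad a=1-\frac{d_*}4+\frac k2.$$

The Gagliardo–Nirenberg inequality gives $\|w\|_2\le C\|w\|_r^\beta\|w\|_{H^2}^{1-\beta}$; for $d=1$ we regard $w$ as a function on the square. With $g=hw\in L^2$, it follows from (5.2) and (5.3) that

$$\|R(c,z)\|_r\le C\|g\|_1,\qquad\|g\|_1\le\|h\|_2\|w\|_2\le C\|h\|_2^{2-\beta}\|w\|_r^\beta. \tag{5.5}$$

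This is (4.6).

To prove (4.7), we smooth $g$ by the Dirichlet heat semigroup. On the cube, $e^{s\Delta}$ acts by Gaussian convolution of the odd periodic extension. Young's inequality thus gives, for $0<s\le1$ and $1\le m\le2$,

$$\|e^{s\Delta}\|_{L^1\to L^m}\le Cs^{-\frac{d_*}2(1-\frac1m)},\qquad\|\nabla e^{s\Delta}\|_{L^1\to L^1}\le Cs^{-1/2}. \tag{5.6}$$

Hence the symmetric operator $T_s=\int_0^se^{s'\Delta}\,ds'$ satisfies

$$\|T_s\|_{L^1\to L^r}\le Cs^a,\qquad\|T_s\|_{L^1\to L^2}=\|T_s\|_{L^2\to L^\infty}\le Cs^{1-d_*/4}.$$

Since $c$ ranges over a bounded subset of $L^2$, there is $s_0\in(0,1]$ such that $cT_s$ has norm at most $1/2$ on both $L^1$ and $L^2$ for $s\le s_0$. Define

$$\tilde g=(I+cT_s)^{-1}g,\qquad v=\frac{e^{s\Delta}\tilde g}{u(c)}.$$

Then $\tilde g\in L^2$ and $\|\tilde g\|_1\le2\|g\|_1$. From $-\Delta T_s=I-e^{s\Delta}$ we get $A(c)T_s\tilde g=g-e^{s\Delta}\tilde g$, and therefore

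$$R(c,z)-L(c)v=-T_s\tilde g.$$

As $1/u(c)$ is bounded in $L^\infty\cap H^1$ and $d_*/4\ge1/2$, the estimates above give

$$\|R(c,z)-L(c)v\|_r\le C_*s^a\|g\|_1,\qquad\|v\|_{\mathcal V}\le C_*s^{-d_*/4}\|g\|_1.$$

By (5.5), we may enlarge the constant in $E$ so that $E\ge C_*\|g\|_1$. The choice $s=s_0(t/E)^{1/a}$ then yields (4.7) with $\gamma=d_*/(4a)$.

Finally,

$$\beta-\gamma(1-\beta)=\frac{4-d_*}{4-d_*+2k},\qquad\theta=\frac k{1+k}.$$

So (4.8) is equivalent to $2k^2\le4-d_*$. For $d\le2$ this holds for every $1\le r<2$, and $\theta=1-r/2$. For $d=3$ it is the stated restriction on $r$. □

### 5.2 A fixed fraction of outliers

We keep problem (5.1) and the penalties above, with $d\le2$ and $\mathcal Y=L^1$. The data $y^\delta\in L^1$ are now arbitrary on an unknown measurable set $P\subset\Omega$, and we assume only that

$$\|y^\delta-y\|_{L^1(\Omega\setminus P)}\le\delta_0. \tag{5.7}$$

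The ordinary discrepancy principle is of no use here. With noise level $\|y^\delta-y\|$, it stops at $n=0$ as soon as $(\tau-1)\|y^\delta-y\|\ge\|F(x_0)-y\|$. We therefore use the variant $\chi=1$.

The extent to which $P$ is locally denser than $p$ is measured by

$$\operatorname{disc}_p(P):=\sup\Big\{\int_P\psi-p\int_\Omega\psi:\ \psi\ge0,\ \|\psi\|_{H^1}\le1\Big\}.$$

This quantity can be small although $P$ has measure $p$. To see this, divide $\Omega$ into cubes $Q$ of side $1/N$.

- If $|P\cap Q|\le p|Q|$ for every $Q$, then Poincaré's inequality on each cube gives $\operatorname{disc}_p(P)\le C/N$.
- If each cube is put into $P$ independently with probability $p$, then independence and the embedding $H^1\subset L^4$ give
$$\mathbb E\operatorname{disc}_p(P)^2\le\mathbb E\|1_P-p\|_{(H^1)^*}^2=p(1-p)\sum_Q\|1_Q\|_{(H^1)^*}^2\le CN^{-d/2}.$$

Let $C_{\mathcal G}=\sup_{g\in\mathcal G}\|g-y\|_{H^1}$. This is finite by the $H^2$ bounds of Sect. 5.1.

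**Theorem 5.3** *In this setting, let $0\le p<1/2$, $0<\mu_0\le\mu_1<1$ and $\tau>1+2/\mu_0$. There is $\varepsilon_0>0$ such that the following holds whenever $D_{\xi_0}\Theta(c^\dagger,x_0)\le\varepsilon_0$. Let the data satisfy (5.7) with*

$$2\delta_0+2C_{\mathcal G}\operatorname{disc}_p(P)\le\delta.$$

*Then, for small $\delta$, Algorithm 1 with $\chi=1$ stops after $O(\delta^{-1/2})$ steps. It satisfies (4.3) as $\delta\to0$, uniformly in $P$ and in the values of $y^\delta$ on $P$.*

*Proof* Let $b=\|y^\delta-y\|_1$, $g\in\mathcal G$ and $w=g-y$. The function $|g-y^\delta|-|y-y^\delta|$ is at least $|w|-2|y^\delta-y|$ on $\Omega\setminus P$, and at least $-|w|$ on $P$. Since $|w|$ and $w$ have the same $H^1$ norm,

$$\|g-y^\delta\|_1-b\ge\|w\|_1-2\int_P|w|-2\delta_0\ge(1-2p)\|w\|_1-\delta.$$

Thus (3.3) holds with $\sigma=1-2p$. The result follows from Theorem 5.2 and Corollary 4.4. □

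The algorithm needs the bound $\delta$, but neither the location nor the size of the outliers. The neighbourhood of admissible initial guesses depends on $p$.

No method can handle $p=1/2$. Indeed, let $c^{(1)}\ne c^{(2)}$ be two potentials as in Sect. 5.1, however close, and let $P$ consist of one half of each cube $Q$. Take data equal to $F(c^{(1)})$ outside $P$ and to $F(c^{(2)})$ on $P$. They satisfy (5.7) with $\delta_0=0$ for both potentials, with corrupted sets $P$ and $\Omega\setminus P$ respectively. Both sets have $\operatorname{disc}_{1/2}\le C/N$.

### 5.3 Identification of a diffusion coefficient

Our last example lies entirely in Hilbert spaces. Consider $-(au')'=f$ on $(0,1)$, with $u(0)=0$ and prescribed flux at $1$. The flux $j=au'$ is then known, and we assume it to be smooth and positive on $[0,1]$. Thus

$$F(a)(x)=\int_0^x\frac ja.$$

Let $\mathcal X=\mathcal V=H^s(0,1)$ with $1/2<s<1$, $\mathcal Y=L^2(0,1)$ and $\Theta=\frac12\|\cdot\|_{H^s}^2$. Let $a^\dagger\in H^s$ be positive on $[0,1]$, and take $L=F'$. With $\nu=2$, $\chi=0$, $b=0$ and $\mu_0=\mu_1$, Algorithm 1 is the scheme of [5].

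**Theorem 5.4** *In this setting, (1.3) fails on every ball around $a^\dagger$, for every choice of linear operators. If $2/3\le s<1$, then $F$ and $\Theta$ nevertheless satisfy the hypotheses of Corollary 4.4, with $\theta=1-s$.*

*Proof* We use that $H^s$ is a Banach algebra embedded in $C[0,1]$, in which inversion is Lipschitz continuous near each positive function.

Let $w_\varepsilon(x)=\kappa_0\varepsilon^{1+s}\sin(x/\varepsilon)$, and define $z$ by $1/z=1/a^\dagger+w_\varepsilon'/j$. Since $\|w_\varepsilon'\|_{H^s}\le C\kappa_0$, the function $z$ lies in a given ball if $\kappa_0$ is small. We have $F(z)-F(a^\dagger)=w_\varepsilon=O(\varepsilon^{1+s})$, whereas

$$\Big(F\big(\tfrac{a^\dagger+z}2\big)-F(a^\dagger)\Big)(x)=\frac{w_\varepsilon(x)}2-\int_0^x\frac{j\,(z-a^\dagger)^2}{2a^\dagger z(a^\dagger+z)}.$$

For $x\ge1/2$ the integral is bounded below by a positive multiple of $\varepsilon^{2s}$. As $2s<1+s$, this contradicts (5.4).

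Now let $a$ and $z$ lie in a small ball around $a^\dagger$, and put $h=z-a$ and $w=F(z)-F(a)$. Since $w'=-jh/(az)$, interpolation between $L^2$ and $H^{1+s}$ [1] gives

$$\|h\|_2\le C\|w'\|_2\le C\|w\|_2^{s/(1+s)}\|h\|_{H^s}^{1/(1+s)}.$$

Together with $\|L(a)h\|_2\le C\|h\|_2$, this implies uniqueness and Assumption 1(a), (d). The remainder $R(a,z)$ is the primitive of $g=jh^2/(a^2z)$ that vanishes at $0$. Hence (4.6) holds with $\beta=2s/(1+s)$, and we may take $E\ge\|g\|_1$.

Extend $g$ by zero, and let $g_\ell$ be its convolution with a nonnegative mollifier scaled to have support in $(0,\ell)$, where $\ell\le1$. For $v=-a^2g_\ell/j$, the function $R(a,z)-L(a)v$ is the primitive of $g-g_\ell$. It is therefore the convolution of $g$ with a function bounded by one and supported in $[0,\ell]$. Thus

$$\|R(a,z)-L(a)v\|_2\le\ell^{1/2}\|g\|_1,\qquad\|v\|_{H^s}\le C\ell^{-s-1/2}\|g\|_1.$$

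Taking $\ell=(t/E)^2$ gives (4.7) with $\gamma=2s+1$. Condition (4.8) becomes $2s-1\ge1-s$, that is, $s\ge2/3$. □

## References

1. Bergh, J., Löfström, J.: *Interpolation Spaces. An Introduction*. Springer, Berlin (1976)
2. Candès, E.J., Tao, T.: Decoding by linear programming. *IEEE Trans. Inf. Theory* **51**, 4203–4215 (2005)
3. Deuflhard, P., Engl, H.W., Scherzer, O.: A convergence analysis of iterative methods for the solution of nonlinear ill-posed problems under affinely invariant conditions. *Inverse Probl.* **14**, 1081–1106 (1998)
4. Grisvard, P.: *Elliptic Problems in Nonsmooth Domains*. Pitman, Boston (1985)
5. Hanke, M.: A regularizing Levenberg–Marquardt scheme, with applications to inverse groundwater filtration problems. *Inverse Probl.* **13**, 79–95 (1997)
6. Hanke, M., Neubauer, A., Scherzer, O.: A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.* **72**, 21–37 (1995)
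7. Hohage, T., Werner, F.: Convergence rates for inverse problems with impulsive noise. *SIAM J. Numer. Anal.* **52**, 1203–1221 (2014)
8. Ishida, A., Nagayasu, S.: Convergence of Levenberg–Marquardt method in Banach spaces. arXiv:2610.39131 (2026)
9. Jin, Q., Yang, H.: Levenberg–Marquardt method in Banach spaces with general convex regularization terms. *Numer. Math.* **133**, 655–684 (2016)
10. Kaltenbacher, B.: Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton-type methods via range invariance. *IMA J. Numer. Anal.* **44**, 1269–1312 (2024)
11. Kaltenbacher, B., Schöpfer, F., Schuster, T.: Iterative methods for nonlinear ill-posed problems in Banach spaces: convergence and applications to parameter identification problems. *Inverse Probl.* **25**, 065003 (2009)
12. Kindermann, S.: Convergence of the gradient method for ill-posed problems. arXiv:1606.00274 (2016)
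13. König, C., Werner, F., Hohage, T.: Convergence rates for exponentially ill-posed inverse problems with impulsive noise. *SIAM J. Numer. Anal.* **54**, 341–360 (2016)
14. Leitão, A., Margotti, F., Svaiter, B.F.: Range-relaxed criteria for choosing the Lagrange multipliers in the Levenberg–Marquardt method. arXiv:2011.05890 (2020)
15. Lemaréchal, C., Nemirovskii, A., Nesterov, Y.: New variants of bundle methods. *Math. Program.* **69**, 111–147 (1995)
16. Zălinescu, C.: *Convex Analysis in General Vector Spaces*. World Scientific, River Edge (2002)
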